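# Signed Frames: Frame Averaging of Smooth Backbones for Every Reductive Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes a backbone network equivariant by averaging it over a few input-dependent group elements. Its guarantee on expressive power needs a bounded frame, and for the Lorentz group acting on four-vectors no frame is bounded on a ball. We remove this obstacle for smooth backbones by allowing negative weights.

For every real reductive group, all rational input and output representations, and every $s\ge0$, we construct a *signed frame* with $O(n)$ elements on inputs of $n$ particles. It is defined on inputs with closed orbits, which for the Lorentz group include all clouds of full rank. Its average of any $C^r$ backbone extends to an exactly equivariant $C^s$ map on the whole input space. On compact sets, the $C^s$ distance of this map from a $C^r$ equivariant target is controlled by the $C^r$ distance of the backbone. Here $r=O(s+1)$ does not depend on $n$.

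We also show that, in this generality, these features are forced. Among real algebraic groups, only the reductive ones have such frames for all representations. The Lorentz group needs $\Omega(n)$ elements and, for some outputs, negative weights. For one representation of $GL_2(\mathbb R)$, no linear symmetrization of any kind achieves $r=s=0$.

## 1 Introduction

Many symmetries in machine learning are not compact. Collider events transform under the Lorentz group, shapes under affine maps, and factorized weight matrices under changes of basis. These groups have no invariant probability measure, so a network cannot be symmetrized by averaging over the group.

Frame Averaging (FA), due to Puny et al. (2022), appears to avoid the difficulty. It assigns to each input $X$ a finite set $\mathcal F(X)\subset G$ with $\mathcal F(gX)=g\mathcal F(X)$, and averages over that set only. The result is equivariant for any group. It also keeps the expressive power of the backbone, provided the frame elements act on the output space with bounded norm.

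That proviso fails for the Lorentz group acting on four-vectors. A ball around the origin contains both $X$ and $gX$ for an arbitrarily large boost $g$, once $X$ is small. One of $\mathcal F(X)$ and $g\mathcal F(X)$ must then contain a large boost, which magnifies the errors of the backbone. There is a second problem, already present for compact groups: FA can turn a smooth backbone into a discontinuous function (Dym et al., 2024). This leaves a basic question open. *For which groups can finitely many passes through a backbone produce an exactly equivariant, smooth model with controlled error?*

Our key observation is that a frame may be unbounded, provided its large terms cancel. Large group elements occur at inputs whose orbit passes very close to a point with a larger stabilizer. The backbone is then sampled near that point, where it is close to its Taylor polynomial. A fixed signed combination of group elements makes this polynomial exactly equivariant. The Taylor remainder decays like a high power of the distance, while the group elements grow only like a fixed power. Repeating the cancellation along a chain of stabilizers gives the frame.

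We obtain the following results.

1. Every real reductive group has finite signed frames that preserve smoothness and expressive power, up to a finite loss of derivatives (Theorems 1 and 4). No other real algebraic group has them for all representations (Proposition 1).
2. For a fixed group and fixed particle and output types, $O(n)$ passes suffice on $n$ particles. This order is optimal for the Lorentz group and for $SL_d$, $d\ge2$ (Theorem 3). Polynomially many passes suffice to preserve permutation symmetry as well (Theorem 2).
3. The loss of derivatives cannot be removed in general, even by linear methods that are not frames (Theorem 5).

We instantiate the construction for Lorentz transformations, volume-preserving affine maps, and low-rank factorizations.

## 2 Signed Frame Averaging

We first state the results for a general group. All proofs are in Appendix A.

### 2.1 Signed frames for function symmetrization

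By a *real algebraic group* $G$ we mean an open subgroup of the real points of a linear algebraic group over $\mathbb R$. All representations are finite-dimensional and rational. The group is *reductive* if all its representations are completely reducible. Examples are finite groups, compact Lie groups, scaling groups, $GL_d$, $SL_d$, $O(p,q)$, $Sp_{2d}$, and their products.

Let $V_0$ be a representation of dimension $d\ge1$, describing one particle. The input space is $V=V_0^n$, whose elements are $d\times n$ matrices. Taking $n=1$ gives an arbitrary representation. The output space $W$ carries a representation $\rho$. A map $\Psi:V\to W$ is *equivariant* if $\Psi(gX)=\rho(g)\Psi(X)$. The space $C^r(V,W)$ has the topology of uniform convergence of derivatives of order at most $r$ on compact sets.

Write $V_{\rm cl}$ for the set of inputs whose orbit is closed. If $G$ is compact, then $V_{\rm cl}=V$. Call $G$ *volume-preserving* if it is given as a subgroup of $GL(V_0)$ whose elements have determinant $\pm1$. Such a group is closed in the space of matrices, so $V_{\rm cl}$ then contains every input of rank $d$.

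**Definition 1.** A *signed frame* assigns to each $X\in V_{\rm cl}$ a finite set $\mathcal F(X)\subset G$ and real weights $w_X(g)$ that sum to $1$. Its *size* is $\sup_X|\mathcal F(X)|$, and the average of a backbone $\Phi:V\to W$ is
$$
\langle\Phi\rangle(X)=\sum_{g\in\mathcal F(X)}w_X(g)\,\rho(g)\,\Phi(g^{-1}X). \tag{1}
$$
The frame is *$(r,s)$-regular* if there is a continuous linear operator $P:C^r(V,W)\to C^s(V,W)$ such that:

1. $P\Phi$ is equivariant for every $\Phi$;
2. $P\Phi=\langle\Phi\rangle$ on $V_{\rm cl}$;
3. $P\Psi=\Psi$ for every equivariant $\Psi\in C^r(V,W)$.

Equation (1) is ordinary FA with the uniform weights replaced by real ones. When $V_{\rm cl}$ is dense, $P\Phi$ is the unique continuous extension of $\langle\Phi\rangle$.

Here is a small example. Let $t>0$ act by $(x,y)\mapsto(tx,y/t)$, with $W=\mathbb R$ and $\rho(t)=t$. These are boosts in light-cone coordinates. Off the axes, the natural frame is the single element $t=\sqrt{|x/y|}$. It turns the backbone $\Phi\equiv1$ into $\sqrt{|x/y|}$, which blows up near the $x$-axis. Now use the elements $t,2t,4t$ with weights $\frac83,-2,\frac13$. This average sends $1$ and $y$ to zero and fixes $x$. For every $C^2$ backbone it gives, on bounded sets,
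$$
\langle\Phi\rangle(x,y)=\partial_x\Phi(0)\,x+O\big(|x|^{3/2}|y|^{1/2}\big),
$$
which extends continuously to both axes. Our main theorem says that such a cancellation can always be arranged.

**Theorem 1 (Signed frame averaging).** *Let $G$ be reductive, with representations $V_0$ and $W$. There is an integer $\kappa$, and for each integer $s\ge0$ a constant $C_0$, with the following property. Put $r=\kappa(s+1)$. For every $n\ge1$, the space $V=V_0^n$ has an $(r,s)$-regular signed frame with*
$$
|\mathcal F(X)|\le C_0\,n,\qquad \sum_g|w_X(g)|\le C_0 .
$$
*The sampled points satisfy $|g^{-1}X|\le C|X|$, where $C$ may also depend on $n$. If the orbit of $X$ is not closed, $P\Phi(X)$ is determined by the derivatives of $\Phi$ of order at most $r$ at no more than $C_0n$ points.*

The frame does not depend on the backbone. Smoothness holds at all inputs, including symmetric and degenerate ones. The average (1) is equivariant even for a nonsmooth $\Phi$, because any function agrees with a polynomial on a finite set. Finally, the theorem passes to any subrepresentation of $V$: compose the backbone with an equivariant projection, apply $P$, and restrict.

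**Permutations as a second symmetry.** Backbones for particle clouds usually respect permutations of the particles already. A larger frame keeps this property.

**Theorem 2 (Second symmetry).** *Theorem 1 holds with $C_0n$ replaced by $C_0n^{d^2}$, and with $P$ commuting with permutations of the $n$ columns. Hence $P$ sends an $S_n$-invariant $C^r$ backbone to a $G\times S_n$-equivariant map. Applied to each component, it does the same for an $S_n$-equivariant $C^r$ backbone $V\to W^n$.*

**Frame size.** The linear bound in Theorem 1 cannot be improved.

**Theorem 3 (Linear size is necessary).** *Let $G$ be reductive and volume-preserving, and suppose that it contains a circle subgroup. Let $W\ne0$ and $n>d$. Suppose that a signed frame of size $N$ makes $\langle\Phi\rangle$ equivariant and continuous on the inputs of rank $d$, for every polynomial $\Phi$. Then*
$$
N\ge\frac{n-d}{\dim G+1}.
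$$

**Groups and signs.** Reductivity and negative weights are also needed.

**Proposition 1.**

1. *If a real algebraic group is not reductive, it has an output representation $W$ for which no input space has a regular signed frame.*
2. *Let $O(1,3)$ act on $V=\mathbb R^{4\times n}$, and let $W$ be the symmetric two-tensors. Every regular signed frame uses negative weights at all inputs of $V_{\rm cl}$ sufficiently close to the origin.*

Thus a real algebraic group has regular signed frames for all its representations if and only if it is reductive.

### 2.2 Expressive power

The next theorem takes the place of Theorem 4 of Puny et al. (2022). It assumes no bound on the frame elements. We write $\|\cdot\|_K$ for the maximum norm on $K$.

**Theorem 4 (Expressive power).** *Let $P$ be given by Theorem 1 or 2. For every compact $K\subset V$ there are a ball $K'$ and a constant $c$ such that, for all $\Phi\in C^r(V,W)$ and all equivariant $\Psi\in C^r(V,W)$,*
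$$
\|\Psi-P\Phi\|_{C^s(K)}\le c\,\|\Psi-\Phi\|_{C^r(K')}. \tag{2}
$$
*Suppose in addition that $G$ acts trivially on $W$, or that $G$ is volume-preserving and all inputs in $K$ have rank $d$. Then for every continuous equivariant $\Psi$,*
$$
\|\Psi-P\Phi\|_K\le c\,\|\Psi-\Phi\|_{K'}. \tag{3}
$$

**Corollary 1 (Universality).** *Let $\mathcal H$ be dense in $C^r(V,W)$, for example the MLPs with a smooth nonpolynomial activation. The models $P\Phi$, $\Phi\in\mathcal H$, are exactly equivariant and $C^s$. They approximate every equivariant $C^r$ map in $C^s$ on compact sets. In the two cases covered by (3), they approximate every continuous equivariant map uniformly on $K$.*

For compact groups, (3) holds everywhere, by group averaging. One might hope to recover it for all reductive groups by using infinite frames, matrix weights, or evaluations away from the orbit. None of these can succeed.

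**Theorem 5 (Derivatives must be lost).** *Let $G=GL_2(\mathbb R)$ act on $V=\mathbb R^{2\times2}\times\mathbb R^{2\times3}$ by $g(A,B)=(gAg^{-1},gB)$, and on $W=\mathbb R^2$ in the standard way. Let $K$ be the Frobenius ball of radius $3$. There is no linear map $P$ from smooth backbones to continuous equivariant maps that satisfies (3), for some ball $K'$ and constant $c$, for all smooth $\Phi$ and all continuous equivariant $\Psi$.*

## 3 Model instances

Each instance is specified by a group, its representations, and a backbone.

### 3.1 Particle clouds, Lorentz transformations

**Symmetry and frame.** Let $G=O(1,3)$ act on $n$ four-momenta, so that $V=\mathbb R^{4\times n}$. Let $W$ be any space of tensors. For $n\ge4$, formula (1) defines the model on the open dense set of rank-four clouds. The model extends as a $C^s$ map to the remaining clouds, including collinear massless ones. By Theorems 1 and 3, the optimal number of passes is $\Theta(n)$.

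**Backbone and universality.** With a smooth MLP, Corollary 1 covers all continuous Lorentz invariants and all $C^r$ equivariant tensor fields. For unordered particles, use Theorem 2 with a DeepSets backbone that has smooth nonpolynomial activations. Such backbones are $C^r$-dense among $S_n$-equivariant $C^r$ maps. Indeed, equivariant polynomials are dense, and they are polynomials in one particle and the power sums (Segol and Lipman, 2020). Inequality (2) then gives universality for $O(1,3)\times S_n$-equivariant $C^r$ targets.

### 3.2 Point clouds, affine maps

**Symmetry and frame.** Let $SL_d\ltimes\mathbb R^d$ act on $\mathbb R^{d\times n}$, with tensor outputs that are unaffected by translations. Subtract the centroid, as in Puny et al. (2022), and apply the signed frame of $SL_d$.

**Universality.** Centering commutes with $SL_d$ and with permutations, and it leaves the value of an equivariant target unchanged. So (2) carries over to the affine group. The same argument handles the Poincaré group acting on spacetime positions.

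### 3.3 Low-rank factors, change of basis

**Symmetry and frame.** A product $U^TU'$ with $U,U'\in\mathbb R^{k\times n}$ is unchanged by $(U,U')\mapsto(gU,g^{-T}U')$, $g\in GL_k$. Here $V_0=\mathbb R^k\oplus(\mathbb R^k)^*$. The orbit is closed whenever both factors have rank $k$.

**Universality.** For fixed $k$, averaging a smooth MLP over $O(n)$ elements gives an invariant $C^s$ model. These models approximate all continuous invariants of the pair uniformly on compact sets.

## 4 Previous works

**Frames and continuity.** The closest work is Dym et al. (2024). They show that finite unweighted frames often destroy continuity, and they introduce nonnegative weighted frames for compact groups. Their frames for rotations of $n$ points in $\mathbb R^d$ have size $O(n^{d-1})$. Pozdnyakov and Ceriotti (2023) use smooth weights for rotations. We take the idea of input-dependent weights from these papers. Our frames ask more of the backbone, but they have linear size and cover non-compact groups. Small sets of group elements that reproduce group averaging on a restricted function class appear in Sannai et al. (2021).

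**Non-compact groups.** Lin et al. (2024) construct frames for the Lorentz and general linear groups. Shumaylov et al. (2025) and Spinner et al. (2025) develop canonicalization for Lie groups and for Lorentz symmetry. To our knowledge, none of these gives both continuity at all inputs and an error bound like (2). Zhou et al. (2026) symmetrize by Weyl's unitary trick, which evaluates a holomorphic predictor at complex inputs. Equivariant architectures can also be built directly from invariant theory (Bogatskiy et al., 2020; Villar et al., 2021). Lawrence and Harris (2024) show limits of that approach for $SL_2(\mathbb R)$.

**Mathematical tools.** Induction over stabilizers combined with Taylor expansion is the classical method for smooth invariants (Schwarz, 1975; Luna, 1976). We use it to build a finitely supported projection. The dimension count in Lemma 4 is of the kind used by Dym and Gortler (2025). Theorem 5 combines two known ideas. Triangular matrices turn equivariance into difference quotients, as in noncommutative function theory (Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014). Planar gradient fields are not complemented in the maximum norm (see Kislyakov, 1975).

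## 5 Conclusions

With signed weights and smooth backbones, frame averaging extends to every real reductive group. It keeps exact equivariance, any prescribed finite smoothness, and expressive power, at a cost linear in the number of particles.

The construction is an existence proof, and we have not tested it numerically. The constants $\kappa$ and $C_0$ are not optimized, and the constant in (2) may grow with $n$. The guarantees do not cover ReLU backbones. Three questions remain. What is the least loss of derivatives for a given representation? Can the constant in (2) be made independent of $n$? Can permutation symmetry be preserved with $O(n)$ passes on generic inputs?

## Appendix A. Proofs

### A.1 Preliminaries

Let $G$ be reductive. On a representation, choose an inner product for which the image of $G$ is closed under transposition (Mostow, 1955). On $V_0^n$ we use the Frobenius norm induced by such an inner product on $V_0$. Put
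$$
m(Y)=\inf_{g\in G}|gY|,
$$
and call $Y$ *minimal* if $|Y|=m(Y)$. We use three standard facts (Luna, 1975; Richardson and Slodowy, 1990; for the quotient and the slices, see also Heinzner and Schwarz, 2007, Theorem 1.1).

- **(F1)** The function $m$ is continuous, and minimal vectors have closed orbits. The closure of $GY$ contains exactly one closed orbit $q(Y)$. That orbit contains a minimal vector of norm $m(Y)$.
- **(F2)** The set of closed orbits, with the quotient topology from $q$, is locally compact Hausdorff. The invariant polynomials are generated by finitely many homogeneous $p_1,\dots,p_l$ of positive degree. Each level set of $p=(p_1,\dots,p_l)$ contains finitely many closed orbits.
- **(F3)** If $Gv$ is closed, the stabilizer $H$ of $v$ is reductive. By the slice theorem, $v$ has an open neighborhood $U=q^{-1}(q(U))$ with a smooth equivariant map $\pi:U\to G/H$.

A continuous invariant function takes the same value at $Y$ and on $q(Y)$.

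**Lemma 1 (Symmetrizing Taylor polynomials).** *For each $r\ge1$ there are finitely many $h_a\in G$ and reals $c_a$ with $\sum c_a=1$ such that, for every $n$, the operator*
$$
D\Phi(X)=\sum_ac_a\,\rho(h_a)\Phi(h_a^{-1}X)
$$
*makes every polynomial map $V_0^n\to W$ of degree less than $r$ equivariant.*

*Proof.* Let $E=\bigoplus_{j<r}\mathrm{Hom}(V_0^{\otimes j},W)$. Let $\mathcal A$ be the span of the operators by which $G$ acts on $E\oplus\mathbb R$, with the trivial action on $\mathbb R$. Left multiplication makes $\mathcal A$ a representation. The scalar by which an element acts on $\mathbb R$ is a nonzero invariant functional on $\mathcal A$. By complete reducibility, it equals $1$ on some fixed element $\sum c_ah_a$. So $\sum c_a=1$, and this element maps $E$ into $E^G$. The polynomial maps in question form a quotient of a direct sum of copies of $E$. ∎

Let $\|g\|$ be the maximum of $1$ and the operator norms of $g^{-1}$ on $V_0$ and of $\rho(g)$ on $W$.

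**Lemma 2 (Polynomial growth).** *There are an integer $M\ge0$ and a constant $C$, independent of $n$, such that every $X\in V_0^n$ with $m(X)\le1$ admits $g\in G$ with*
$$
|g^{-1}X|<2,\qquad \|g\|\le C(1+|X|)^M .
$$
*Consequently, let $f\in C^s(V_0^n,W)$ be equivariant and vanish where $m>c$. If $B$ is the ball of radius $2c$, then for $|\alpha|\le s$,*
$$
|\partial^\alpha f(X)|\le C'(1+|X|)^{M(s+1)}\,\|f\|_{C^s(B)}, \tag{4}
$$
*with $C'$ independent of $f$ and $X$.*

*Proof.* The square matrix $Y=(XX^T)^{1/2}$ satisfies $|gY|=|gX|$ for all $g$. So it suffices to treat square matrices. Define
$$
\gamma(t)=\sup_{m(Y)\le1,\ |Y|\le t}\ \inf\{\|g\|:\ |g^{-1}Y|<2\}.
$$
The supremum runs over a compact set, by (F1). The open sets $\{Y:|g^{-1}Y|<2\}$ cover it, so $\gamma(t)$ is finite. The function $\gamma$ is nondecreasing and semialgebraic. It is therefore bounded by a polynomial (Bochnak et al., 1998, §2.6).

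For (4), we may assume $m(X)\le c$, since $\{m>c\}$ is open. Choose $g$ for $X/c$, and differentiate the identity $f=\rho(g)f(g^{-1}\,\cdot)$ at $X$. ∎

**Lemma 3 (Charts).** *On any representation there is an invariant function $\sigma\ge0$ that is positively homogeneous of degree one, is bounded above and below by positive multiples of $m$, and has a polynomial power $\sigma^e$. There are also finitely many triples $(H_j,U_j,\pi_j)$ as in (F3), coming from nonzero vectors, and smooth invariant functions $\chi_j\ge0$ such that*
$$
\operatorname{supp}\chi_j\subset U_j\cap\{\tfrac12<\sigma<4\},\qquad \sum_{k\in\mathbb Z}\sum_j\chi_j(2^kY)=1\quad\text{if } m(Y)>0 .
$$

*Proof.* Put $e=2\prod\deg p_i$ and $\sigma=(\sum_ip_i^{e/\deg p_i})^{1/e}$. If $p$ vanished at a nonzero minimal vector, the positive multiples of that vector would give infinitely many closed orbits in $p^{-1}(0)$. This contradicts (F2). So $\sigma$ is positive on the compact set of unit minimal vectors, and (F1) gives the comparison with $m$.

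Let $v$ be minimal with $1\le\sigma(v)\le2$, and take $U$ from (F3). By (F2), there is a compact neighborhood $Z\subset q(U)$ of $q(v)$ that contains no other point with $p=p(v)$. Take a smooth bump $\beta\ge0$, positive at $p(v)$. Make its support so small that it misses $p(\partial Z)$ and only allows $\frac12<\sigma<4$. Set $\chi=\beta\circ p$ on $q^{-1}(Z)$, and $\chi=0$ elsewhere. Near every point, $\chi$ equals either $\beta\circ p$ or $0$. So it is smooth and invariant, with closed support in $U$.

The set of such $v$ is compact. By (F1), finitely many of these functions have a positive sum on all of $\{1\le\sigma\le2\}$. Divide each by $\sum_{k,j}\chi_j(2^k\,\cdot)$, which is locally finite and positive where $m>0$. If $m\equiv0$, the list of charts is empty. ∎

Fix $n\ge d$ and put $\Delta=d(n-d)$. A *sketch* is a matrix $S\in\mathbb R^{n\times d}$. Given $\varepsilon>0$, it is *good* for a $d$-dimensional space $\Pi\subset\mathbb R^n$ of row vectors if $|yS|\ge\varepsilon|y|$ for all $y\in\Pi$. For a finite family of sketches, let $b(\Pi)$ count those that are not good for $\Pi$. The family, together with $\varepsilon$, is *admissible* if $b(\Pi)\le\Delta$ for all $\Pi$. Subfamilies of an admissible family are admissible.

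**Lemma 4 (Sketches).** *There are admissible families of every finite size.*

*Proof.* The Grassmannian of such spaces $\Pi$ has dimension $\Delta$. For fixed $\Pi$, the sketches that are singular on $\Pi$ form a hypersurface. So the tuples of $\Delta+1$ sketches that are all singular on a common $\Pi$ form a semialgebraic set of dimension at most
$$
\Delta+(\Delta+1)(nd-1)<(\Delta+1)nd .
$$
A generic family of more than $\Delta$ sketches contains no such tuple. For each $\Pi$, list the least singular values of its sketches on $\Pi$, and take the $(\Delta+1)$-st smallest. This is a positive continuous function on the compact Grassmannian. Let $\varepsilon$ be its minimum. ∎

### A.2 Proof of Theorem 1

The case $n<d$ follows from $n=d$ by passing to a subrepresentation. So assume $n\ge d$. We keep the integer $d$ fixed and prove the following claim for all reductive groups at once.

**Claim.** *Let $G$ be reductive, with representations $V_0,W$ and $\dim V_0\le d$. There is $\kappa$, and for each $s$ a constant $C_0$, such that the following holds for every $n\ge d$, with $r=\kappa(s+1)$. Every admissible family that is large enough, in terms of these data and $n$, yields an $(r,s)$-regular signed frame on $V_0^n$. Whenever $\Pi$ contains the rows of $X$:*

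- **(a)** *if $GX$ is closed, then $|\mathcal F(X)|\le C_0(1+b(\Pi))$, $\sum|w_X(g)|\le C_0$, and $|g^{-1}X|\le C\,m(X)$ for $g\in\mathcal F(X)$;*
- **(b)** *in any case, $P\Phi(X)$ is determined by the $r$-jets of $\Phi$ at no more than $C_0(1+b(\Pi))$ points.*

Constants other than $\kappa$, $M$ and $C_0$ may depend on $n$ and on the family. The truth of the Claim does not depend on the choice of norm on $V_0$. The theorem follows from the Claim and Lemma 4, since $1+b(\Pi)\le dn$.

We use induction on $\dim V_0$. Step 1 uses the Claim in smaller dimension. Step 2 uses only Step 1 in the same dimension, for subgroups. When $V_0=0$, Step 2 involves no subgroups, and this starts the induction.

**Step 1: groups that fix a nonzero vector of $V_0$.** Write $V_0=V_0^G\oplus V_0'$ with $V_0'$ invariant, and accordingly $X=(Z,X')$. By induction, $(V_0')^n$ has a frame with operator $P'$ and exponent $\kappa'$. Give $X$ the frame of $X'$, and set
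$$
P\Phi(Z,X')=P'[\Phi(Z,\cdot)](X').
$$
If $\Phi\in C^{r'+s}$, where $r'=\kappa'(s+1)$, then $Z\mapsto\Phi(Z,\cdot)$ is a $C^s$ map into $C^{r'}$. Since $P'$ is linear and continuous, it commutes with these derivatives in $Z$. So $P:C^{r'+s}\to C^s$ is continuous, and we may take $\kappa=\kappa'+1$.

The orbit of $X$ is closed exactly when that of $X'$ is, and the rows of $X'$ lie in $\Pi$. Also, $m(X)$ is comparable to $|Z|+m(X')$. The remaining properties are therefore inherited from $P'$.

**Step 2: arbitrary groups.** Apply Lemma 3 to $V_0^d$. Its $J$ charts do not depend on $n$ or $s$. Each $H_j$ fixes a nonzero column, so Step 1 applies to $(H_j,V_0,W)$.

From the family, take sketches $S_1,\dots,S_{\Delta+1}$ and further large subfamilies $\mathcal S_1,\dots,\mathcal S_{\Delta+1}$, all disjoint. Let $\mathcal F_{ij}$ and $P_{ij}$ be the frame and operator that Step 1 gives for $H_j$ on $V_0^n$, using $\mathcal S_i$. Let $\kappa$ be the maximum of $M+1$ and the exponents of the groups $H_j$. All $P_{ij}$ then act continuously on $C^r$.

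*Choosing a sketch.* Put $\sigma_i(X)=\sigma(XS_i)$ and $\sigma_*=(\sum_i\sigma_i^e)^{1/e}$. Suppose that $S_i$ is good for $\Pi$. The rows of every $gX$ lie in $\Pi$, so $m(XS_i)\ge\varepsilon\,m(X)$. At least one $S_i$ is good, and always $m(XS_i)\le\|S_i\|\,m(X)$. Hence $\sigma_*$ is comparable to $m$. Moreover, there is $\delta>0$ such that $\sigma_i(X)\ge\delta\sigma_*(X)$ whenever $S_i$ is good.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on $[\delta,\infty)$. Where $m>0$, define
$$
u_i=\beta(\sigma_i/\sigma_*),\qquad \theta_i=u_i\prod_{i'<i}(1-u_{i'}).
$$
The $\theta_i$ are smooth, nonnegative, invariant and homogeneous of degree zero. They sum to $1$, and $\theta_i(X)=0$ for every $i$ after the first good index.

Put $\omega_{ij}(X)=\theta_i(X)\chi_j(XS_i)$, extended by zero where $m=0$. These functions are smooth and invariant on $V_0^n$. On the support of $\omega_{ij}$ we have $XS_i\in U_j$ and $\frac12\le\sigma_*\le8/\delta$. So there are $c_1,c_2>0$ with
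$$
c_1\le m\le c_2\ \text{ on }\operatorname{supp}\omega_{ij},\qquad \sum_{k,i,j}\omega_{ij}(2^kX)=1\ \text{ if }m(X)>0. \tag{5}
$$

*One scale.* For $f\in C^r$, define
$$
Qf(X)=\sum_{i,j}\omega_{ij}(X)\,\rho(g_{ij})\,(P_{ij}f)(g_{ij}^{-1}X),\qquad g_{ij}H_j=\pi_j(XS_i).
$$
Since $P_{ij}f$ is $H_j$-equivariant, the choice of $g_{ij}$ in its coset does not matter. It follows that $Qf$ is $G$-equivariant. Locally, $g_{ij}$ can be chosen to depend smoothly on $X$, so $Q:C^r\to C^s$ is continuous. Rescale by setting
$$
Q_kf(X)=Q[f(2^{-k}\,\cdot)](2^kX).
$$
If $f$ is $G$-equivariant, then every $P_{ij}$ fixes its rescalings. Hence
$$
Q_kf(X)=\sum_{i,j}\omega_{ij}(2^kX)\,f(X)\qquad\text{for equivariant } f. \tag{6}
$$

*Summing the scales.* Take $D$ from Lemma 1. Write $D\Phi=T+R$, where $T$ is the Taylor polynomial of $D\Phi$ at $0$ of degree less than $r$. The operator $D$ commutes with Taylor expansion at $0$, so $T$ is equivariant. Define
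$$
P\Phi=T+\sum_{k\in\mathbb Z}Q_kR. \tag{7}
$$

Fix a ball $B$ around the origin. By (5), only finitely many terms with $k<0$ are nonzero on $B$. Let $B_0$ be the ball of radius $2c_2$. By continuity of $Q$, there is a ball $B_1$ with $\|Qf\|_{C^s(B_0)}\le C\|f\|_{C^r(B_1)}$. For $k\ge0$, Taylor's theorem gives
$$
\|R(2^{-k}\,\cdot)\|_{C^r(B_1)}\le C\,2^{-kr}\|R\|_{C^r(B_1)} .
$$
Apply (4) to $Q[R(2^{-k}\,\cdot)]$ at the points $2^kX$, $X\in B$. The chain rule contributes a further factor of at most $2^{ks}$. Therefore
$$
\|Q_kR\|_{C^s(B)}\le C_B\,2^{k(s+M(s+1)-r)}\|R\|_{C^r(B_1)}\le C_B\,2^{-k}\|R\|_{C^r(B_1)},
$$
because $r\ge(M+1)(s+1)$. So (7) converges in $C^s$ on every ball. It defines a continuous linear operator whose values are equivariant.

Applying (5) and (6) to $T$ gives a second description:
$$
P\Phi(X)=\begin{cases}\sum_kQ_kD\Phi(X),&m(X)>0,\\ T(X),&m(X)=0.\end{cases} \tag{8}
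$$

*Equivariant maps are fixed.* Let $\Phi\in C^r$ be equivariant. Then $D\Phi=\Phi$, and $R$ is equivariant. By (5), (6) and (8), $P\Phi=\Phi$ where $m>0$.

If $m(X)=0$, apply Lemma 2 to $2^kX$. This gives $g_k$ with $|g_k^{-1}X|<2^{1-k}$ and $\|g_k\|=O(2^{kM})$. Thus
$$
|R(X)|=|\rho(g_k)R(g_k^{-1}X)|=O(2^{k(M-r)})\to0 .
$$
So $R(X)=0$, and $P\Phi(X)=T(X)=\Phi(X)$ here too.

*The operator is a frame average.* At $X=0$ we have $P\Phi(0)=D\Phi(0)$, so we use the elements $h_a$ with weights $c_a$. Now let $X\ne0$ have a closed orbit, so that $m(X)>0$.

Consider a triple $(k,i,j)$ with $\omega_{ij}(2^kX)\ne0$. Choose $g\in\pi_j(2^kXS_i)$ and put $Y=2^kg^{-1}X$. Then
$$
H_jY=\{X'\in G(2^kX):\ \pi_j(X'S_i)=H_j\}.
$$
This set is closed, so $P_{ij}$ is given at $Y$ by the frame $\mathcal F_{ij}(Y)$, with weights $w^{ij}_Y$. Substituting into (8) yields exactly (1), with elements and weights
$$
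g\,h\,h_a\qquad\text{and}\qquad \omega_{ij}(2^kX)\,w^{ij}_Y(h)\,c_a,\qquad h\in\mathcal F_{ij}(Y).
$$
Repeated elements are merged by adding their weights. The weights sum to $1$. Their absolute values sum to at most $C_0'\sum_a|c_a|$, where $C_0'$ is the largest of the constants $C_0$ of the groups $H_j$.

*The samples are bounded.* By (5), the orbit of $2^kX$ meets the compact set $B_0\cap\operatorname{supp}\omega_{ij}$, say at $X'$. On that set, $\pi_j(X'S_i)$ has a representative $g'$ in a fixed compact subset of $G$. The point $g'^{-1}X'$ lies in $H_jY$ and has bounded norm. By (a) for $H_j$, the points $h^{-1}Y$ are bounded. Hence
$$
|(ghh_a)^{-1}X|=2^{-k}|h_a^{-1}h^{-1}Y|\le C2^{-k}\le (C/c_1)\,m(X).
$$

*Counting.* Let $i_0$ be the first index for which $S_{i_0}$ is good for $\Pi$. Let $b_i$ count the sketches in $\mathcal S_i$ that are not good. Only indices $i\le i_0$ contribute. For each of them, at most $3J$ pairs $(j,k)$ contribute, since $\frac12<2^k\sigma_i(X)<4$. The rows of each $Y$ lie in the same space $\Pi$. If $D$ has $N_D$ terms, then
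$$
|\mathcal F(X)|\le3JN_DC_0'\sum_{i\le i_0}(1+b_i)\le3JN_DC_0'\,(1+b(\Pi)).
$$
The last step uses that $S_1,\dots,S_{i_0-1}$ are not good and that the subfamilies are disjoint. None of $J$, $N_D$, $C_0'$ and the $c_a$ depends on $n$. This proves (a).

The same count, applied to (8), proves (b) when $m(X)>0$. When $m(X)=0$, the value $T(X)$ depends only on the jet of $\Phi$ at the origin. ∎

### A.3 Proof of Theorem 2

Repeat the induction with three changes in Step 2.

- Let the $S_i$ be all matrices that select an ordered list of $d$ distinct columns. There are at most $n^d$ of them. Each $\Pi$ is mapped injectively by one of them, so by compactness one is good, for a fixed $\varepsilon>0$.
- Put $\theta_i=u_i/\sum_{i'}u_{i'}$.
- Use the same operator $P_j$ for all $i$.

The proofs of regularity and of the bounds on weights and samples are unchanged. A permutation of the columns permutes the $S_i$, and it commutes with each $P_j$ by induction. It therefore commutes with $Q$. It also commutes with $D$, with Taylor expansion and with Step 1, and hence with $P$.

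Each use of Step 2 that has charts multiplies the size by $O(n^d)$, and is followed by a drop in $\dim V_0$. The size is thus $O(n^{d^2})$. For $n<d$, pad with zero columns. ∎

### A.4 Proof of Theorem 3

Choose coordinates in which the circle lies in $O(d)$. Let $\mathrm{St}$ be the Stiefel manifold of $d\times n$ matrices with orthonormal rows. It is $(n-d-1)$-connected. For $Y\in\mathrm{St}$, let $\mu_Y=\sum_gw_Y(g)\delta_g$.

Fix $0\ne v\in W$ and a polynomial $f$ on matrices. Since $\det g=\pm1$ and $\rho$ is rational, there is a polynomial map $\tilde f$ with $\tilde f(g^{-1})=f(g)\rho(g)^{-1}v$ on $G$. The backbone $\Phi_Y(X)=\tilde f(XY^T)$ satisfies, for $h$ in the circle,
$$
\langle\Phi_Y\rangle(hY)=\Big(\int f(h^{-1}g)\,d\mu_{hY}(g)\Big)\rho(h)v .
$$
The polynomial $\Phi_Y$ has bounded degree, and its coefficients are continuous in $Y$. Taking $h=1$ shows that $\int f\,d\mu_Y$ is continuous in $Y$. Equivariance of $\langle\Phi_Y\rangle$ shows that $\mu_{hY}$ is the left translate of $\mu_Y$ by $h$.

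Consider the signed measures on $G$ of mass $1$ with at most $N$ atoms. They are determined by their moments of degree at most $2N$. The set $\mathcal M$ of these moment vectors is semialgebraic, of dimension at most $N(\dim G+1)$. Take a subgroup $\mathbb Z_p$ of the circle, with $p>N$ prime. It acts freely on $\mathcal M$, since a nonzero $\mathbb Z_p$-invariant measure has at least $p$ atoms.

We have obtained a continuous $\mathbb Z_p$-map $\mathrm{St}\to\mathcal M$. Dold's theorem (1983) says that there is no such map from a $k$-connected space to a free paracompact $\mathbb Z_p$-space of dimension at most $k$. Hence $N(\dim G+1)\ge n-d$. ∎

### A.5 Proof of Proposition 1

(1) Choose a representation $W_0$ with an invariant subspace $W_1$ that has no invariant complement. Let $W=\mathrm{Hom}(W_0,W_1)$, and let $\Phi$ be constant, equal to a linear projection $\tau$ onto $W_1$. The origin has a closed orbit. For a regular frame,
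$$
\langle\Phi\rangle(0)=\sum_gw_0(g)\,g\tau g^{-1}
$$
is fixed by $G$. It restricts to the identity on $W_1$, since the weights sum to $1$. Its kernel is then an invariant complement, a contradiction.

(2) Let $\eta=\mathrm{diag}(1,-1,-1,-1)$ and $\Phi\equiv e_0e_0^T$. If the weights at $X$ are nonnegative, then $\langle\Phi\rangle(X)$ is positive semidefinite and $\operatorname{tr}(\eta\langle\Phi\rangle(X))=1$. If this held along a sequence $X\to0$, it would hold for $P\Phi(0)$. But $P\Phi(0)$ is Lorentz invariant, so it would equal $\eta/4$, which is indefinite. ∎

### A.6 Proof of Theorem 4 and Corollary 1

Since $\Psi-P\Phi=P(\Psi-\Phi)$, inequality (2) is the continuity of $P$.

Now let $\Psi$ be continuous and equivariant. The weights sum to $1$, so on $V_{\rm cl}$ we have $\Psi-P\Phi=\langle\Psi-\Phi\rangle$. For $X$ in a bounded subset of $V_{\rm cl}$, the samples lie in a fixed ball $K'$. Thus
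$$
|\Psi(X)-P\Phi(X)|\le C_0\max_{g\in\mathcal F(X)}\|\rho(g)\|\ \|\Psi-\Phi\|_{K'} .
$$
If $\rho$ is trivial, then $\Psi-P\Phi$ is a continuous invariant. By (F1), each of its values on $K$ is attained at a minimal vector of bounded norm. This gives (3).

If $K$ consists of inputs of rank $d$, then $g^{-1}=(g^{-1}X)X^T(XX^T)^{-1}$ is bounded for $X\in K$ and $g\in\mathcal F(X)$. For volume-preserving $G$, these elements lie in a compact subset of $G$. So $\rho(g)$ is bounded, and (3) follows again.

The corollary follows from (2) and (3), since $C^r$ is dense in $C^0$. The density of smooth MLPs in $C^r$ is Theorem 4.1 of Pinkus (1999). ∎

### A.7 Proof of Theorem 5

Suppose that $P$, $K'$ and $c$ exist. We use them to build uniformly bounded approximate projections onto discrete gradient fields in the plane, and then show that these cannot exist.

Let $\lambda=1/N$, $\Lambda=\{1,\dots,N\}^2$ and $\Omega=\{0,\dots,N\}^2$. For $h:\mathbb Z^2\to\mathbb R$, write $\nabla h(z)=(h(z+e_a)-h(z))_{a=1,2}$. Constants below do not depend on $N$.

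**Reading a gradient from an equivariant map.** Write $(b;b')$ for the matrix with rows $b,b'\in\mathbb R^3$, and set
$$
A_0=\begin{pmatrix}\lambda&0\\0&0\end{pmatrix},\qquad A_1=\begin{pmatrix}\lambda&1\\0&0\end{pmatrix},\qquad g=\begin{pmatrix}\lambda&1\\0&1\end{pmatrix},
$$
so that $gA_1g^{-1}=A_0$. Let $f=(f_1,f_2)$ be continuous and equivariant. Apply $\mathrm{diag}(1,t)$ and let $t\to0$. This shows that $f_1(A_0,(b;b'))$ depends only on $b$; call it $H_f(b)$. Likewise, $f_2(A_0,(b;b'))$ depends only on $b'$.

Equivariance under $g$ gives $g\,f(A_1,(b';b))=f(A_0,(b+\lambda b';b))$. Subtracting the case $b'=0$, we get
$$
f_1(A_1,(b';b))-f_1(A_1,(0;b))=\frac{H_f(b+\lambda b')-H_f(b)}{\lambda}. \tag{9}
$$
For $z\in\Lambda$ and $a=1,2$, let $(\ell f)_a(z)$ be this quantity at $b=(1,\lambda z)$ and $b'=(0,e_a)$. The points on the left of (9) lie in $K$, so $\|\ell f\|_\infty\le2\|f\|_K$. By the right side, $\ell f$ is a discrete gradient on $\Lambda$.

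**Encoding a gradient as an equivariant map.** Let $h$ be supported in $\Lambda$, and let $\tilde h$ be its piecewise bilinear interpolant. Define $H:\mathbb R\times\mathbb R^2\to\mathbb R$ by
$$
H(t,y)=\lambda t\,\tilde h\big(y/(\lambda t)\big),\qquad H(0,y)=0 .
$$
This function is odd and homogeneous of degree one. It vanishes unless $y/t\in[0,2]^2$, and $\lambda|\tilde h|\le\|\nabla h\|_\infty$. Differentiating gives $\mathrm{Lip}(H)\le C\|\nabla h\|_\infty$.

Choose a continuous $\beta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\lambda^2/2]$ and has $\beta(\lambda^2)=1$. If $A$ has distinct real eigenvalues, with left eigenvectors $\xi_1,\xi_2$, define $\Psi_h(A,B)$ by
$$
\xi_i\,\Psi_h(A,B)=\beta\big((\operatorname{tr}A)^2-4\det A\big)\,H(\xi_iB),\qquad i=1,2 .
$$
Otherwise set $\Psi_h=0$. The definition does not depend on the scaling or order of the $\xi_i$. The map $\Psi_h$ is continuous, equivariant and linear in $h$, and $\ell\Psi_h=\nabla h$ on $\Lambda$.

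To bound it, take unit eigenvectors at an angle of at most $\pi/2$. Then
$$
|\xi_1\Psi_h|\le\mathrm{Lip}(H)|B|,\qquad |(\xi_1-\xi_2)\Psi_h|\le\mathrm{Lip}(H)\,|\xi_1-\xi_2|\,|B| .
$$
The lines spanned by $\xi_1$ and $\xi_1-\xi_2$ make an angle of at least $\pi/4$. Hence $\|\Psi_h\|_{K'}\le C\|\nabla h\|_\infty$.

**An approximate projection.** For $x\in K'$, use Hahn–Banach to extend $\nabla h\mapsto\Psi_h(x)$ to a linear map $L_x:\ell_\infty(\Omega;\mathbb R^2)\to\mathbb R^2$ of norm at most $C$. Take a finite smooth partition of unity $(\varphi_\alpha)$ on $K'$, with points $x_\alpha\in K'\cap\operatorname{supp}\varphi_\alpha$. Set
$$
\Phi_u=\sum_\alpha\varphi_\alpha L_{x_\alpha}u .
$$
Then $\|\Phi_u\|_{K'}\le C\|u\|_\infty$. The maps $\Psi_h$ form a finite-dimensional space of continuous maps. So a fine enough partition gives $\|\Phi_{\nabla h}-\Psi_h\|_{K'}\le\|\nabla h\|_\infty/N$.

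Define $\Gamma u=\ell(P\Phi_u)$. Apply (3) with $\Psi=0$ and with $\Psi=\Psi_h$. We find that $\Gamma u$ is always a discrete gradient on $\Lambda$, and that there
$$
\|\Gamma u\|_\infty\le C\|u\|_\infty,\qquad \|\Gamma\nabla h-\nabla h\|_\infty\le C\|\nabla h\|_\infty/N. \tag{10}
$$

**The contradiction.** Write $\Gamma u(z)=\sum_{z'}\Gamma(z,z')u(z')$, with $2\times2$ blocks that are zero for $z'\notin\Omega$. Put
$$
k_N(x)=N^{-2}\sum_{z\in\Lambda}\Gamma(z,z+x).
$$
By (10), $\sum_x|k_N(x)|\le C$. Along a subsequence, $k_N$ converges pointwise to a summable kernel $k$. Let $\mathcal Ku(y)=\sum_xk(x)u(y+x)$.

Let $u$ be finitely supported, and let $y$ range over a fixed finite set. Then $\mathcal Ku(y)$ is the limit of the averages of $\Gamma[u(\cdot-z)](z+y)$ over all $z\in\Lambda$ outside a boundary layer of fixed width. The layer contributes only $O(1/N)$. It follows that $\mathcal Ku$ has zero discrete curl. By (10), we also have $\mathcal K\nabla h=\nabla h$ for finitely supported $h$. Both identities extend to bounded $u$ and $h$ by dominated convergence.

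The matrix function $\hat k(\zeta)=\sum_xk(x)e^{i\zeta\cdot x}$ is continuous. Apply the two identities to plane waves, with $t\neq0$ small.

- At $\zeta=(t,0)$, zero curl says that the second row of $\hat k(\zeta)$ vanishes.
- At $\zeta=(0,t)$, the identity $\mathcal K\nabla h=\nabla h$ says that $\hat k(\zeta)e_2=e_2$.

Letting $t\to0$, the lower right entry of $\hat k(0)$ equals both $0$ and $1$. This is a contradiction. ∎
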